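# BALL DIVERGENCE: QUANTITATIVE SEPARATION IN FINITE DIMENSIONAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Tian, Wang and Zhang proved that the Ball Divergence of two distinct probability measures on a finite dimensional Banach space is positive. We determine how small it can be. Suppose that every coupling of the two measures moves mass at least $p$ farther than $\eta$, and that $N$ balls of radius $\eta$ carry all but $p/4$ of the first measure. Then, for every norm on $\mathbb R^d$ and without moment or support assumptions, the divergence is at least $(p/4)^{\kappa_d}N^{-3}$, where $\kappa_d=26\,d\,3^d\log(6d)$. For the maximum norm and $d\ge30$, the exponent 3 cannot be lowered, and the exponent of $p$ cannot be less than $2^{d/14}$. For the $\ell^q$ norms with $1\le q\le2$, the exponent 6 suffices, with a constant depending on the space. We deduce a finite sample power bound for the permutation test. In the worst case over norms, the sample size needed to detect all well separated pairs in a fixed ball is doubly exponential in $d$. Finally, every infinite dimensional separable Banach space has an equivalent norm under which the divergence vanishes on some pair of distinct measures.

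*Keywords and phrases:* Ball divergence; Coupling; Finite dimensional Banach space; Permutation procedure.

## 1. Introduction.

A two sample test based on a divergence is useful only if the divergence is not too small when the two distributions differ. Pan, Tian, Wang and Zhang [10] introduced Ball Divergence (BD), which compares two measures on balls determined by the data. Their main theorem states that, on a finite dimensional Banach space, BD vanishes only when the measures coincide. Using a theorem of Preiss and Tišer [11], they obtained the same conclusion on a separable Banach space when one measure has full support. An attraction of BD is that it applies to norms that are not of negative type, such as the maximum norm in dimension three or more.

This characterization has been extended in several ways. Wang et al. [15] treated directionally limited metric spaces. For the related distance profiles, Dubey, Chen and Müller [6] treated spaces of strong negative type, and Chen and Dubey [4] treated measures satisfying a doubling condition. Some restriction is necessary, because Davies [5] constructed two distinct measures on a compact metric space that agree on all balls. Van Delft [13] gives a recent account of the spaces in which balls determine measures, which include the doubling spaces. Buet and Leonardi [3] reconstruct a measure, up to equivalence, from approximate values on balls.

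None of these results bounds BD from below. Banerjee and Ghosh [2] showed that a BD permutation test detects alternatives whose divergence is large compared with the reciprocal of the smaller sample size. To apply this uniformly, one must know how large BD is for distributions that are far apart in a familiar sense. We are not aware of an earlier bound of this kind for general norms.

In this paper, we prove such a bound for every finite dimensional norm and every pair of probability measures. Its exponent is exponential in the dimension, and we show that this is unavoidable. For the maximum norm, we construct two finite sets that a half-space almost separates, although every ball centered at one of the points and containing another is exactly balanced between the two sets. The construction starts from the graph used by Davies. The new step is to realize arbitrarily many scales in one fixed finite dimensional space. For these sets, the BD permutation test with equal sample sizes $n\to\infty$ is asymptotically powerless throughout the range $n\le\exp(2^{d/14})$.

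Section 2 contains the lower bound, its sharpness, and two results on the role of the norm. Section 3 treats the permutation test, and Section 4 concludes. The proofs for Section 3 are in the Appendix.

## 2. Lower Bounds for Ball Divergence.

Let $(\mathrm V,\|\cdot\|)$ be a separable Banach space, with metric $\rho(u,v)=\|u-v\|$ and closed balls $\bar B(u,r)$. Write $B_{uv}=\bar B(u,\rho(u,v))$. For Borel probability measures $\mu$ and $\nu$, the Ball Divergence of [10] is

$$D(\mu,\nu)=A(\mu,\nu)+A(\nu,\mu),\qquad A(\mu,\nu)=\iint[\mu-\nu]^2(B_{uv})\,\mu(du)\mu(dv).$$

### 2.1. A bound for every norm.

**Definition 2.1.** For $\eta>0$, let
$$p_\eta(\mu,\nu)=\inf P(\rho(X,Y)>\eta),$$
where the infimum is over all couplings of $X\sim\mu$ and $Y\sim\nu$. For $0<\varepsilon<1$, let $N_\mu(\eta,\varepsilon)$ be the least number of closed balls of radius $\eta$ whose union has $\mu$-measure at least $1-\varepsilon$.

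The number $N_\mu(\eta,\varepsilon)$ is always finite, and $\mu\ne\nu$ if and only if $p_\eta(\mu,\nu)>0$ for some $\eta$. The next theorem therefore contains Theorem 1 of [10].

**Theorem 1.** *Let $\mathrm V$ have dimension $d<\infty$, and put $\kappa_d=26\,d\,3^d\log(6d)$. For all Borel probability measures $\mu,\nu$ and all $\eta>0$ with $p=p_\eta(\mu,\nu)>0$,*
$$D(\mu,\nu)\ \ge\ A(\mu,\nu)\ \ge\ \frac{(p/4)^{\kappa_d}}{N_\mu(\eta,p/4)^3}.$$

The proof rests on two lemmas. The first is a one-sided form of the classical comparison between the Cramér–von Mises and Kolmogorov distances, and it holds in any dimension. Define
$$\Delta_{\mu,\nu}(u)=\sup_{r\ge0}\,[\mu-\nu](\bar B(u,r))\ge0 .$$
This function is Borel, because rational radii suffice. A *bump* with center $u$ and height $\psi(0)$ is a function $g(y)=\psi(\rho(u,y))$, where $\psi$ is continuous, nonincreasing and tends to zero at infinity.

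**Lemma 2.1.** *We have $\int\Delta_{\mu,\nu}^3\,d\mu\le3A(\mu,\nu)$. Every bump $g$ with center $u$ and height $h$ satisfies $\int g\,d(\mu-\nu)\le h\,\Delta_{\mu,\nu}(u)$.*

**Proof.** Fix $u$, and let $F$ and $G$ be the distribution functions of $\rho(u,\cdot)$ under $\mu$ and $\nu$. Suppose that $F(r)>G(r)$. For $G(r)<t<F(r)$, the quantile $s=F^{-1}(t)$ satisfies $s\le r$ and $F(s)\ge t$. Hence $F(s)-G(s)\ge t-G(r)$, and
$$\int(F-G)^2dF\ge\int_{G(r)}^{F(r)}(t-G(r))^2dt=\tfrac13(F(r)-G(r))^3 .$$
Take the supremum over $r$ and integrate in $u$. The second claim holds because $g=\int_0^hI(g\ge t)\,dt$ and each set $\{g\ge t\}$, $0<t\le h$, is a closed ball centered at $u$. □

The second lemma replaces the covering theorem used in [10]. It approximates the constant 1 from below by bumps with prescribed centers. The residual is reduced by a fixed fraction at finer and finer scales, a device familiar from proofs of Kolmogorov's superposition theorem. We use the standard volume bound:

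> (P) A set in a closed ball of radius $R$ whose points are at mutual distances at least $r$ has at most $(1+2R/r)^d$ points.

**Lemma 2.2.** *Let $\dim\mathrm V=d$, let $\Omega\subset\mathrm V$ be covered by $N$ closed balls of radius $\eta$, and let $0<\varepsilon<1$. There are finitely many bumps $g_i$ with centers in $\Omega$, each vanishing at distances greater than $\eta/2$ from its center, such that*
$$\sum_ig_i\le1\ \text{ on }\mathrm V,\qquad\sum_ig_i\ge1-\varepsilon\ \text{ on }\Omega .$$
*The sum of their heights is at most $3^{d-1}N\varepsilon^{-\beta}$, where $\beta=8d\,3^d\log(6d)$.*

**Proof.** Put
$$H=2\cdot3^d,\qquad e_k=\Big(1-\frac1{4H}\Big)^k,\qquad r_k=\frac\eta4(6d)^{-k}.$$
Starting from $h_0=1$, we construct functions $h_k$ such that
$$h_k\ge0\ \text{ on }\mathrm V,\qquad h_k\le e_k\ \text{ on }\Omega,\qquad\operatorname{Lip}(h_k)\le\frac{e_k}{8r_k}.\tag{2.1}$$

Given $h_k$, let $\Omega_k=\{x\in\Omega:h_k(x)>e_k/2\}$. Choose a maximal set $C_k\subset\Omega_k$ with mutual distances at least $r_k$, and define
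$$\Phi_k(y)=\sum_{x\in C_k}\min\Big\{1,\Big(d+1-\frac{d\,\rho(x,y)}{r_k}\Big)_+\Big\},\qquad h_{k+1}=h_k-\frac{e_k}{4H}\Phi_k .$$
Each summand is a bump with Lipschitz constant $d/r_k$. It equals 1 on $\bar B(x,r_k)$ and vanishes outside $\bar B(x,(1+1/d)r_k)$. By (P), at most $(3+2/d)^d\le H$ summands are nonzero at any point. Thus $\Phi_k\le H$ and $\operatorname{Lip}(\Phi_k)\le2Hd/r_k$. By maximality, $\Phi_k\ge1$ on $\Omega_k$.

We verify (2.1) for $h_{k+1}$. If $\Phi_k(y)>0$, then $y$ is within $2r_k$ of $C_k$, so $h_k(y)\ge e_k/2-e_k/4$. Hence $h_{k+1}\ge0$ everywhere. On $\Omega_k$ we have $h_{k+1}\le e_k-e_k/(4H)=e_{k+1}$, and on $\Omega\setminus\Omega_k$ we have $h_{k+1}\le e_k/2\le e_{k+1}$. Finally, since $H\ge6$,
$$\operatorname{Lip}(h_{k+1})\le\frac{(1+4d)e_k}{8r_k}\le\frac{6d\,e_{k+1}}{8r_k}=\frac{e_{k+1}}{8r_{k+1}} .$$

Stop at $K=\lceil4H\log(1/\varepsilon)\rceil$, so that $e_K\le\varepsilon$. The subtracted bumps add up to $1-h_K$ and have radii at most $2r_0=\eta/2$. By (P), $|C_k|\le N9^d(6d)^{dk}$. Their total height is therefore at most
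$$\frac{N9^d}{4H}\sum_{k<K}(6d)^{dk}\le\frac3{20}\,3^dN(6d)^{d(K-1)}\le3^{d-1}N\varepsilon^{-\beta}.\qquad\square$$

**Proof of Theorem 1.** Put $\varepsilon=p/4$, $N=N_\mu(\eta,\varepsilon)$, $T=3^{d-1}N\varepsilon^{-\beta}$, $t=\varepsilon/T$ and $A=A(\mu,\nu)$. Let $U$ be a union of $N$ closed balls of radius $\eta$ with $\mu(U)\ge1-\varepsilon$, and let
$$\Omega=\{u\in U:\Delta_{\mu,\nu}(u)\le t\}.$$
By Lemma 2.1 and Markov's inequality, $\mu(\Omega)\ge1-\varepsilon-3A/t^3$.

Take the bumps of Lemma 2.2, and put $a_i=\int g_i\,d\mu$ and $b_i=\int g_i\,d\nu$. Lemma 2.1 gives $\sum_i(a_i-b_i)_+\le tT=\varepsilon$. Consequently,
$$w:=\sum_i\min(a_i,b_i)\ge(1-\varepsilon)\mu(\Omega)-\varepsilon\ge1-3\varepsilon-3A/t^3 .$$
Consider the measure
$$\pi_0=\sum_{i:\,a_ib_i>0}\frac{\min(a_i,b_i)}{a_ib_i}\,(g_i\mu)\otimes(g_i\nu).$$
It has mass $w$ and is concentrated on $\{\rho\le\eta\}$. Its marginals are dominated by $\mu$ and $\nu$, because $\sum_ig_i\le1$. If $w<1$, add the product of the two remaining marginals divided by $1-w$. This gives a coupling, so
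$$4\varepsilon=p\le1-w\le3\varepsilon+3A/t^3 .$$
Since $\varepsilon\le1/4$, it follows that
$$A\ge\frac{\varepsilon^4}{3T^3}\ge\frac{27^{-d}\varepsilon^{4+3\beta}}{N^3}\ge\frac{\varepsilon^{4+3d+3\beta}}{N^3}.$$
The inequality $4+3d+3\beta\le\kappa_d$ completes the proof. □

**Remark 2.1.** Let $\pi=\inf\{\eta:p_\eta(\mu,\nu)\le\eta\}$, which is the Prokhorov distance [12]. If $\mu$ is concentrated on a ball of radius 1, then $N_\mu(\eta,\cdot)\le(3/\eta)^d$ for $\eta\le1$. Letting $\eta\uparrow\pi$ gives the Hölder inequality
$$D(\mu,\nu)\ge(\pi/4)^{\kappa_d+3d}.$$

**Remark 2.2.** The proof used the norm only through (P). Theorem 1 therefore holds in every separable metric space that satisfies (P) for some $d\ge1$, and so in every doubling metric space.

### 2.2. Sharpness for the maximum norm.

Let $\ell^\infty_d$ denote $\mathbb R^d$ with the maximum norm.

**Theorem 2.** *Let $d\ge16$, $k=\lfloor(d-2)/14\rfloor$ and $Q=2^k$. For an integer $L\ge1$, put*
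$$M=2(Q^2+Q)^L,\qquad\theta=\Big(\frac{Q-1}{Q+1}\Big)^L .$$
*There are disjoint sets $S_+,S_-\subset[-4,4]^d$, each with $M$ points, with the following properties.*

*(i) If a closed ball of $\ell^\infty_d$ is centered at a point of $S_+\cup S_-$ and contains another point of this union, then it contains equally many points of $S_+$ and $S_-$.*

*(ii) Every point has first coordinate $\pm1.8$. This coordinate is positive for a fraction $(1+\theta)/2$ of $S_+$ and a fraction $(1-\theta)/2$ of $S_-$.*

*In particular, the uniform distributions $\mu$ on $S_+$ and $\nu$ on $S_-$ satisfy*
$$D(\mu,\nu)=2M^{-3},\qquad p_1(\mu,\nu)\ge\theta .$$

**Proof.** *Step 1: One scale.* Let $\Gamma\subset\ell^\infty_{2k}$ consist of the $Q^2$ *leaves* $(3s,2t)$ and the $Q$ *hubs* $(s,0)$, where $s,t\in\{-1,1\}^k$. Put $w=1$ on leaves and $w=-1$ on hubs. Two distinct hubs are at distance 2, as are a leaf and the hub with the same $s$. All other distances between distinct points are 4 or 6. The pairs at distance 2 form the graph of Davies [5].

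Within distance 2, a leaf sees only itself and one hub, and a hub sees $Q$ hubs and $Q$ leaves. Thus
$$\sum_{b\in\Gamma:\ \|a-b\|\le2}w(b)=0\qquad\text{for every }a\in\Gamma.\tag{2.2}$$

*Step 2: Many scales in seven blocks.* Put $q=2/3$. For an index
$$x=(x_*,x_0,\dots,x_{L-1},x^*)\in\{-1,1\}\times\Gamma^L\times\{-1,1\},$$
define
$$f(x)=\big(1.8x_*,\ f_0(x),\dots,f_6(x),\ 4x^*\big),\qquad f_i(x)=\sum_{j\equiv i\ (\mathrm{mod}\ 7)}q^jx_j .$$
This point lies in $[-4,4]^{14k+2}$, and we append zeros to reach dimension $d$. Give it the sign $x_*\prod_jw(x_j)$, and let $S_\pm$ consist of the points with sign $\pm1$.

Fix a level $j$ and let $i\equiv j\pmod 7$. Suppose that $x$ and $y$ agree at all earlier levels congruent to $j$. Since $6q^7/(1-q^7)<0.4$,
$$\Big|\,\|f_i(x)-f_i(y)\|-q^j\|x_j-y_j\|\,\Big|<0.4\,q^j,\tag{2.3}$$
and the left side is zero when $j=L-1$.

If the first level at which $x$ and $y$ differ is $j\le L-2$, their images are at distance more than $1.6q^j\ge2.4q^{L-1}$. If it is $L-1$, the distance is at least $2q^{L-1}$. If only $x_*$ or $x^*$ differs, the distance is at least 3.6. Hence $f$ is injective, and a ball as in (i) has radius $r\ge2q^{L-1}$.

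*Step 3: Cancellation at every radius.* Fix the center $f(x)$. If $r\ge3.6$, then whether $f(y)$ belongs to the ball does not depend on $y_*$. Summing the signs over $y_*$ gives zero.

Because $3.6q=2.4$, the remaining radii are covered by the intervals
$$[2.4q^j,\,3.6q^j]\quad(0\le j\le L-2),\qquad[2q^{L-1},\,3.6q^{L-1}].$$
Let $r$ lie in the interval belonging to level $j$, and let $i\equiv j\pmod7$. If $x$ and $y$ differ at an earlier level congruent to $j$, then (2.3), applied at the first such level, gives
$$\|f_i(x)-f_i(y)\|>1.6q^{j-7}>r .$$
Otherwise, (2.3) shows that $\|f_i(x)-f_i(y)\|\le r$ if and only if $\|x_j-y_j\|\le2$.

No other block involves $y_j$. The indicator of the ball is therefore $I(\|x_j-y_j\|\le2)$ times a function of the other entries of $y$. By (2.2), summing the signs over $y_j$ gives zero. This proves (i).

*Step 4: Counting.* Each choice of $(x_0,\dots,x_{L-1},x^*)$ gives one point of $S_+$ and one of $S_-$, so both sets have $M$ points. The average of $\prod_jw(x_j)$ is $\theta$, which proves (ii). In any coupling, the first coordinates have opposite signs with probability at least $\theta$, so $p_1\ge\theta$. By (i), only the pairs $u=v$ contribute to $A(\mu,\nu)$ and $A(\nu,\mu)$. Each of these quantities equals $M\cdot M^{-2}\cdot M^{-2}$. □

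**Corollary 2.1.** *Let $c>0$ and $\kappa,\gamma\ge0$. Suppose that*
$$D(\mu,\nu)\ge c\,p^\kappa N_\mu(1,p/4)^{-\gamma}$$
*for all finitely supported $\mu,\nu$ on $\ell^\infty_d$ with $p=p_1(\mu,\nu)>0$. Then $\gamma\ge3$ if $d\ge2$, and $\kappa\ge2^{d/14}$ if $d\ge30$.*

**Proof.** In the first two coordinates, let $\mu$ and $\nu$ be uniform on $\{0\}\times\{2,4,\dots,2M\}$ and $\{2\}\times\{2,4,\dots,2M\}$. These sets have property (i), so $D=2M^{-3}$. Also $p=1$ and $N_\mu(1,1/4)\le M$. Letting $M\to\infty$ gives $\gamma\ge3$.

For the measures of Theorem 2, $N_\mu(1,\cdot)\le4^d$, so $2M^{-3}\ge c\,\theta^\kappa4^{-d\gamma}$. Letting $L\to\infty$ gives
$$\kappa\ge\frac{3\log(Q^2+Q)}{\log(1+2/(Q-1))}\ge3(Q-1)\log Q .$$
For $d\ge30$ we have $Q\ge4$, so the right side exceeds $3Q$. Finally, $2^{d/14}\le2^{15/14}Q<2.11Q$. □

Thus the best exponent of $p$ that is valid for all norms on $\mathbb R^d$ is $e^{\Theta(d)}$.

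### 2.3. The role of the norm.

For many norms the exponent of $p$ does not grow with $d$. The next result quantifies the positive definiteness argument behind the negative type criterion of [6]. Its hypothesis holds for the $\ell^q$ norms with $1\le q\le2$, with $s=q$, because $e^{-|t|^q}$ is a characteristic function.

**Theorem 3.** *Let $\dim\mathrm V=d<\infty$, and suppose that $\varphi(x)=\exp(-\|x\|^s)$ is positive definite for some $s>0$. There is $c=c(\mathrm V,s)>0$ such that, whenever $p=p_\eta(\mu,\nu)>0$,*
$$D(\mu,\nu)\ge c\,p^6N_\mu(\eta,p/2)^{-3}.$$

**Proof.** By scaling, take $\eta=1$. Put $\sigma=\mu-\nu$ and $D=D(\mu,\nu)$. For any bump profile $\psi$, Lemma 2.1 and Jensen's inequality give
$$\iint\psi(\rho(u,v))\,\sigma(du)\sigma(dv)\le\psi(0)\Big(\int\Delta_{\mu,\nu}\,d\mu+\int\Delta_{\nu,\mu}\,d\nu\Big)\le2\psi(0)(3D)^{1/3}.\tag{2.4}$$

Identify $\mathrm V$ with $\mathbb R^d$. The Fourier transform $\hat\varphi$ is continuous and nonnegative, and $\hat\varphi(0)>0$. Hence $\hat\varphi\ge\delta$ on $\{|\xi|\le\delta\}$ for some $\delta\in(0,1)$. Applying (2.4) to $\varphi(t\,\cdot)$ yields
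$$(2\pi)^{-d}\int|\hat\sigma(\xi)|^2\,t^{-d}\hat\varphi(\xi/t)\,d\xi\le2(3D)^{1/3}.$$
Multiply by $t^{-2}$ and integrate over $t\ge1$. Keeping only $t\ge(1+|\xi|)/\delta$ on the left, we obtain
$$\int|\hat\sigma(\xi)|^2(1+|\xi|)^{-d-1}d\xi\le c_1D^{1/3}.\tag{2.5}$$

Write $K^r$ for the closed $r$-neighborhood of $K$. Strassen's theorem [12] (see [14, Chapter 1]) states that $p=\sup\{\mu(K)-\nu(K^1):K\text{ closed}\}$. Choose $K$ for which this difference is at least $3p/4$. Intersect it with a union of $N=N_\mu(1,p/2)$ unit balls of $\mu$-measure at least $1-p/2$. The resulting set $K_0$ satisfies $\mu(K_0)-\nu(K_0^1)\ge p/4$.

Fix a smooth probability density $\chi$ supported in $\bar B(0,1/2)$, and put $g=I_{K_0^{1/2}}*\chi$. Then $I_{K_0}\le g\le I_{K_0^1}$, so $\int g\,d\sigma\ge p/4$. By Plancherel's theorem and the rapid decay of $\hat\chi$,
$$\int|\hat g(\xi)|^2(1+|\xi|)^{d+1}d\xi\le c_2\operatorname{vol}(K_0^{1/2})\le c_3N .$$
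The Cauchy–Schwarz inequality and (2.5) now give $p^2\le c_4ND^{1/3}$. □

On the other hand, finite dimensionality cannot be replaced by any weaker property that is invariant under renorming. To see this, we place a version of the example of Davies [5] inside a given space.

**Proposition 2.1.** *Every infinite dimensional separable Banach space has an equivalent norm for which $D(\mu,\nu)=0$ for some compactly supported $\mu\ne\nu$.*

**Proof.** The space contains a normalized basic sequence $(e_i)_{i\ge0}$ [9, Section 1.a]. Extend its coordinate functionals to uniformly bounded functionals $e_i^*$ on the whole space. Choose pairwise disjoint sets $I_j,J_j$ of positive integers, each of size $Q_j=2^{j+1}$, for $j\ge0$. Let $|z|_j$ be the maximum of $|e_a^*(z)-e_b^*(z)|$ over pairs $a,b$ that both lie in $I_j$ or both lie in $J_j$. Then
$$\|z\|'=\max\Big\{\|z\|/17,\ |e_0^*(z)|,\ \sup_j|z|_j\Big\}$$
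is an equivalent norm.

Let $\Gamma_j$ consist of the leaves $3e_a+2e_b$ and the hubs $e_a$, where $a\in I_j$ and $b\in J_j$. Under $|\cdot|_j$ their distances follow the pattern of Step 1 above, so (2.2) holds. With $q=2/3$, put
$$f(x)=1.8x_*e_0+\sum_{j\ge0}q^jx_j,\qquad x_*\in\{-1,1\},\quad x_j\in\Gamma_j .$$
The range of $f$ is compact. If $x_*=y_*$ and the first differing level is $j$, then $\|f(x)-f(y)\|\le30q^j$. In all cases this norm is at most 33.6. Therefore
$$\|f(x)-f(y)\|'=\max\Big\{1.8|x_*-y_*|,\ \sup_jq^j|x_j-y_j|_j\Big\}.$$

Let $y_*,y_0,y_1,\dots$ be independent and uniform. Almost surely only finitely many $y_j$ are hubs, so $W=\prod_jw(y_j)$ is well defined. Let $\mu$ and $\nu$ be the laws of $f(y)$ conditional on $y_*W=1$ and on $y_*W=-1$. Then
$$[\mu-\nu](B)=2E[y_*W\,I(f(y)\in B)].$$

Let $B$ be a ball of radius $r$ centered in the range of $f$. If $r\ge3.6$, averaging over $y_*$ gives zero. If $2q^j\le r<4q^j$, averaging over $y_j$ gives zero by (2.2). These cases cover all $r>0$, and $r=0$ follows by continuity from above. Hence $D(\mu,\nu)=0$. However,
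$$\int e_0^*\,d(\mu-\nu)=3.6\prod_j\frac{Q_j-1}{Q_j+1}>0.\qquad\square$$

## 3. Power of the Permutation Test.

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$ be independent, with empirical measures $\mu_n$ and $\nu_m$. The statistic of [10] is $D_{n,m}=D(\mu_n,\nu_m)$. Its permutation p-value $\hat P$ is the fraction of the $\binom{n+m}n$ relabelings whose statistic is at least $D_{n,m}$. The test of level $\alpha\in(0,1)$ rejects when $\hat P\le\alpha$. Put $n_0=\min(n,m)$.

The first inequality below is a finite sample form of the result of Banerjee and Ghosh [2], who used a leave-out variant of the statistic. The second follows from it and Theorem 1.

**Theorem 4.** (*Uniform power*) *On any separable Banach space, if $D(\mu,\nu)>0$, then*
$$P(\hat P>\alpha)\le\frac{1600}{\alpha\,n_0\,D(\mu,\nu)} .$$
*In particular, if $\dim\mathrm V=d<\infty$ and $p=p_\eta(\mu,\nu)>0$, then*
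$$P(\hat P>\alpha)\le\frac{1600\,N_\mu(\eta,p/4)^3\,(4/p)^{\kappa_d}}{\alpha\,n_0}.$$

The bound does not depend on the ratio of the sample sizes. Conversely, a small divergence does not by itself imply low power, since the permutation distribution adapts to the data. The next theorem shows that the loss of power is real.

**Theorem 5.** (*Loss of power*) *For $d\ge16$, let $\mu_d,\nu_d$ be the measures of Theorem 2 on $\ell^\infty_d$ with $L=\lceil Q/k\rceil$. As $d\to\infty$, the sign of the first coordinate classifies a single observation correctly with probability tending to one. Nevertheless, if*
$$n=m=n_d\to\infty,\qquad n_d\le\exp(2^{d/14}),$$
*then $\hat P$ converges in distribution to the uniform law on $(0,1)$. Hence the power tends to $\alpha$.*

To combine the two theorems, consider all pairs $\mu,\nu$ concentrated on $\bar B(0,4)$ with $p_1(\mu,\nu)\ge1/2$. Let $n^*(\mathrm V)$ be the least integer such that the test of level 0.05 has power at least 0.9 against all these pairs whenever $n_0\ge n^*(\mathrm V)$.

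**Corollary 3.1.** *Every $d$-dimensional space satisfies $n^*(\mathrm V)\le\lceil320000\cdot9^{3d}\,8^{\kappa_d}\rceil$. For all large $d$, $n^*(\ell^\infty_d)>\exp(2^{d/14})$. Consequently,*
$$\log\log\sup_{\dim\mathrm V=d}n^*(\mathrm V)=\Theta(d).$$

**Proof.** By (P), $N_\mu(1,\cdot)\le9^d$, so Theorem 4 gives the upper bound. For the lower bound, apply Theorem 5 with $n_d=\lfloor\exp(2^{d/14})\rfloor$. □

**Remark 3.1.** The same pair is easy to detect with Euclidean balls. Applying (2.4) in the Euclidean norm, with $\psi(r)=(64d-r^2)_+$, gives
$$|EX-EY|^2\le64d\,(3D)^{1/3}.$$
Here $|EX-EY|\ge3.6\,\theta$ and $\theta\to1$. By Theorem 4, $O(d^3)$ observations then suffice for any fixed level and power.

## 4. Conclusion.

We have strengthened the characterization theorem for Ball Divergence to an explicit inequality that holds for all finite dimensional norms and all distributions. The exponent of the covering number is optimal over this class when $d\ge2$. The worst-case exponent of the transported mass is exponential in $d$, and the worst-case sample size of the permutation test is doubly exponential in $d$.

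Two questions remain open. Our bounds leave the base of the exponential between $2^{1/14}$ and 3. They also do not determine the growth of the exponent for the $\ell^q$ norms with $2<q<\infty$, since Theorem 2 uses the product structure of the cube.

## Appendix.

**The proof of Theorem 4.** *Step 1: The permutation distribution.* For this step assume, by symmetry, that $n\le m$. Condition on the pooled sample $Z_1,\dots,Z_{n+m}$, and let $S$ be a uniformly chosen set of $n$ indices. Fix $i,j$. Let $b$ and $b_S$ be the proportions of the pooled sample and of $(Z_l)_{l\in S}$ that lie in $B_{Z_iZ_j}$. The two relabeled empirical measures differ on this ball by $(n+m)(b_S-b)/m$. Moreover, $E(b_S-b)^2\le1/(4n)$.

Conditionally on $i,j\in S$, or on $i,j\notin S$, the set $S$ can be obtained from an unconditioned one by exchanging at most two elements. The conditional $L^2$ norm of the difference is therefore at most
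$$2\Big(\frac1{2\sqrt n}+\frac2n\Big)\le\frac5{\sqrt n}.$$
The weights of the pairs $(i,j)$ in the statistic add up to 2, so its permutation mean is at most $50/n_0$. By Markov's inequality,
$$\hat P\le\frac{50}{n_0D_{n,m}}.\tag{A.1}$$

*Step 2: The observed statistic.* Interchanging the samples if necessary, assume that $A=A(\mu,\nu)\ge D(\mu,\nu)/2$. We may also assume that $n_0A>800/\alpha$, since otherwise the claim is trivial. Write $B_{ij}=B_{X_iX_j}$, and put
$$\tilde A=\frac1{n^2}\sum_{i,j}[\mu-\nu]^2(B_{ij}),\qquad R=\frac1{n^2}\sum_{i,j}\big[(\mu_n-\mu)-(\nu_m-\nu)\big]^2(B_{ij}).$$
The triangle inequality gives $D_{n,m}^{1/2}\ge\tilde A^{1/2}-R^{1/2}$. Conditioning on $X_i,X_j$ gives
$$ER\le\Big(\frac1{2\sqrt n}+\frac2n+\frac1{2\sqrt m}\Big)^2\le\frac9{n_0}.$$

Next, $\tilde A\ge U/2$, where $U$ is the average of the same terms over $i\ne j$. This is a U-statistic of order two with mean $A$ and kernel in $[0,1]$. Its variance is at most $2/n$ times the variance of the symmetrized kernel [7], hence at most $2A/n$. It follows that
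$$P(U<A/2)+P(R>A/16)\le\frac{8+144}{n_0A}.$$
Outside these two events, $D_{n,m}\ge A/16$, and (A.1) gives $\hat P<\alpha$. Thus $P(\hat P>\alpha)\le152/(n_0A)$, which proves the claim. □

**The proof of Theorem 5.** We omit the index $d$. All implied constants are independent of $d$ and $n$. Since
$$-\log\theta\le\Big(\frac Qk+1\Big)\frac2{Q-1}\to0,$$
the first assertion follows from Theorem 2(ii). Also, $M\ge Q^{2L}\ge4^Q$ and $n\le e^{2.11Q}$, so $\sqrt n/M\to0$.

Put $S=S_+\cup S_-$, $\lambda=(\mu+\nu)/2$, $\sigma=\mu-\nu$ and $\mathcal H=L^2(S\times S,\,2\lambda\otimes\lambda)$. Theorem 2(i) has two consequences. First, $|\sigma(B_{uv})|\le1/M$ for $u,v\in S$. Second, for each $u\in S$, the image of $\sigma$ under $\rho(u,\cdot)$ has total variation norm $2/M$.

Let $Z_1,\dots,Z_{2n}$ be the pooled sample, with the $X$'s listed first, and let $P_l$ be the law of $Z_l$. Define $\Phi(z)\in\mathcal H$ by $\Phi(z)(u,v)=I(z\in B_{uv})$. For a label vector $e\in\{-1,1\}^{2n}$ with zero sum, let $D^e$ be the relabeled statistic, and put
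$$W_e=\frac1{\sqrt n}\sum_{l=1}^{2n}e_l\big(\Phi(Z_l)-E\Phi(Z_l)\big).$$

*Step 1: Reduction to a squared norm.* We show that
$$\sup_eE\,\big|\,nD^e-\|W_e\|_{\mathcal H}^2\,\big|\to0.\tag{A.2}$$
For fixed $(u,v)$, $W_e(u,v)$ is a normalized sum of bounded, independent, centered variables. Its fourth moment is therefore $O(1)$. Deleting a bounded number of summands changes $W_e$ uniformly by $O(n^{-1/2})$, so $EW_e(Z_i,Z_j)^4=O(1)$ as well. The centering changes $W_e$ uniformly by at most $\sqrt n/M$. Hence
$$nD^e=\frac1{n^2}\sum_{i,j:\,e_i=e_j}W_e(Z_i,Z_j)^2+o(1)\quad\text{in }L^1 .$$

Put $T_{ij}=W_e(Z_i,Z_j)^2-\iint W_e^2\,dP_i\,dP_j$. These variables are bounded in $L^2$. For four distinct indices $i,j,i',j'$, delete the four corresponding summands from $W_e$. This changes $T_{ij}$ and $T_{i'j'}$ by $O(n^{-1/2})$ in $L^2$. It also makes them independent and centered, conditionally on the other observations. Thus $ET_{ij}T_{i'j'}=O(n^{-1/2})$. Only $O(n^3)$ quadruples have a repeated index, so $n^{-2}\sum_{e_i=e_j}T_{ij}\to0$ in $L^2$.

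With $\gamma=n^{-1}\sum_{l\le n}e_l\in[-1,1]$, a direct calculation gives
$$\frac1{n^2}\sum_{e_i=e_j}P_i\otimes P_j=2\lambda\otimes\lambda+\frac{\gamma^2}2\,\sigma\otimes\sigma .$$
The value $W_e(u,v)$ depends on $v$ only through $\rho(u,v)$. The second consequence of Theorem 2(i) therefore gives $E|\iint W_e^2\,d\sigma\,d\sigma|=O(1/M)$. This proves (A.2).

*Step 2: Gaussian approximation.* Let $e^0$ be the true label vector. Following Hoeffding [8], let $e^1,e^2$ be two independent, uniformly chosen label vectors, independent of the data. Conditionally on them, $(W_{e^0},W_{e^1},W_{e^2})$ is a sum of $2n$ independent centered vectors in $\mathcal H^3$, each of norm $O(n^{-1/2})$.

Let $g$ be smooth and compactly supported on $\mathbb R^3$. The function
$$(w_0,w_1,w_2)\mapsto g(\|w_0\|^2,\|w_1\|^2,\|w_2\|^2)$$
has a third derivative whose norm is bounded in terms of $g$ alone. By Lindeberg's method, replace the summands one at a time by Gaussian vectors with the same covariance. The third moments of the norms are $O(n^{-3/2})$, so the expectation changes by $O(n^{-1/2})$ in total.

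The resulting Gaussian triple has the law of $\Sigma_1^{1/2}\mathbf G_1+\Sigma_2^{1/2}\mathbf G_2$. Here $\mathbf G_1$ and $\mathbf G_2$ are independent triples of i.i.d. centered Gaussian vectors, whose covariances are those of $\Phi(X_1)$ and $\Phi(Y_1)$, respectively. The $3\times3$ matrices are
$$\Sigma_1=\Big(\frac1n\sum_{l\le n}e^a_le^b_l\Big)_{a,b},\qquad\Sigma_2=\Big(\frac1n\sum_{l>n}e^a_le^b_l\Big)_{a,b}.$$
Their diagonal entries equal 1, and their other entries have mean zero and variance $O(1/n)$. Since $E\|\mathbf G_i\|^2=O(1)$, we may replace both matrices by the identity. Together with (A.2), this yields
$$Eg(nD^{e^0},nD^{e^1},nD^{e^2})-Eg(\xi_0,\xi_1,\xi_2)\to0.\tag{A.3}$$
The $\xi_a$ are independent copies of $\|G\|^2$, where $G$ is centered Gaussian with covariance $\operatorname{Cov}\Phi(X_1)+\operatorname{Cov}\Phi(Y_1)$.

*Step 3: Nondegeneracy.* Let $S'$ be the half of $S$ with $x^*=1$. Distances within $S'$ are less than 8, and distances from $S'$ to $S\setminus S'$ equal 8. Let $\psi$ be the indicator of $S'\times S'$, so that $\|\psi\|_{\mathcal H}^2=1/2$. Put $h(z)=\langle\psi,\Phi(z)\rangle$.

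The function $h$ vanishes on $S\setminus S'$. Its average over $S'$ is at least $1/4$, because $\rho(u,z)\le\rho(u,v)$ holds for at least half of the triples $(u,v,z)$ in $S'$. Thus $\operatorname{Var}_\lambda h\ge1/64$. Also $|\int h\,d\sigma|\le1/(2M)$, and so
$$\operatorname{Var}_\mu h+\operatorname{Var}_\nu h=2\operatorname{Var}_\lambda h-\tfrac12\Big(\int h\,d\sigma\Big)^2\ge\frac1{64}.$$
The covariance of $G$ therefore has an eigenvalue $\ell\ge1/32$, and $\|G\|^2$ is the sum of $\ell\chi_1^2$ and an independent variable. It falls in any interval of length $\delta$ with probability $O(\sqrt\delta)$. Moreover, $E\|G\|^2=O(1)$.

*Step 4: The p-value.* By Step 3, every subsequence has a further subsequence along which $\|G\|^2$ converges in distribution to a law with a continuous survival function $\Psi$. By (A.3), the three statistics converge jointly along it to independent variables with this law. Put
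$$\hat\Psi(t)=P(nD^{e^1}\ge t\mid Z_1,\dots,Z_{2n}).$$
Then $E\hat\Psi(t)\to\Psi(t)$ and
$$E\hat\Psi(t)^2=P(nD^{e^1}\ge t,\ nD^{e^2}\ge t)\to\Psi(t)^2 .$$
By monotonicity and the continuity of $\Psi$, we have $\hat\Psi\to\Psi$ uniformly in probability. Hence $\hat P=\hat\Psi(nD^{e^0})$ converges in distribution to the uniform law. This limit does not depend on the subsequence, which completes the proof. □

## References.

[1] Albiac, F. and Kalton, N. J. (2006). *Topics in Banach Space Theory*. Springer. (An alternative source for the facts on basic sequences cited from [9].)

[2] Banerjee, B. and Ghosh, A. K. (2022). On high dimensional behaviour of some two-sample tests based on ball divergence. arXiv:2212.08566.

[3] Buet, B. and Leonardi, G. P. (2016). Recovering measures from approximate values on balls. *Ann. Acad. Sci. Fenn. Math.* **41** 947–972.

[4] Chen, Y. and Dubey, P. (2024). DiPMInd: Distance profile based mutual independence testing for random objects. arXiv:2412.06766.

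[5] Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. *Mathematika* **18** 157–160.

[6] Dubey, P., Chen, Y. and Müller, H.-G. (2024). Metric statistics: Exploration and inference for random objects with distance profiles. *Ann. Statist.* **52** 757–792.

[7] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

[8] Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23** 169–192.

[9] Lindenstrauss, J. and Tzafriri, L. (1977). *Classical Banach Spaces I*. Springer.

[10] Pan, W., Tian, Y., Wang, X. and Zhang, H. (2018). Ball divergence: Nonparametric two sample test. *Ann. Statist.* **46** 1109–1137.

[11] Preiss, D. and Tišer, J. (1991). Measures in Banach spaces are determined by their values on balls. *Mathematika* **38** 391–397.

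[12] Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.

[13] van Delft, A. (2026). Geometric and measure-theoretic characterizations of the measure-determining property of balls in metric spaces. arXiv:2610.25698.

[14] Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

[15] Wang, X., Zhu, J., Pan, W., Zhu, J. and Zhang, H. (2021). Nonparametric statistical inference via metric distribution function in metric spaces. arXiv:2107.07317.
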